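# Convergence of Bayesian Learning with Misspecified Conjectures Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a defender that fits a misspecified model by Bayesian learning and acts on its current conjectures, as in the Conjectural Online Learning (COL) method of Hammar, Li, Stadler, and Zhu. We prove that it is undecidable whether the defender's empirical strategy converges. This holds for stationary, fully observed problems with 18 alert types, two actions, a passive attacker, positive rational probabilities, and a unique Berk-Nash equilibrium. The sets of conjectures and feedback values are finite and part of the input. In our main construction, convergence has probability 0 or 1, and the answer is the same for every full-support prior and for both posterior sampling and Bayes-optimal play. Undecidability persists among instances whose answer survives small changes of the true environment. We also show that neither almost sure convergence nor its failure can always be certified, and that no computable function of the instance size bounds the time to converge.

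## I. Introduction

An automated defender chooses responses from a model, and the responses determine the data to which the model is fitted. If the model is misspecified, the best fit depends on how the defender has behaved. Hammar et al. [1] build COL on this loop. They show that its conjectures concentrate on the best fits to past play, and they identify a limit of play as a Berk-Nash equilibrium [2]. Whether play has a limit is left open, and finite-sample bounds are listed as future work.

The wider literature has the same gap. It offers examples of cycles [3], a reduction to differential inclusions [4], and conditions for convergence in special cases [5]–[9]. It has no general test. We show that no such test exists.

**Motivating example: certifying a response system.** An operator has an exact digital twin of an infrastructure and the defender's complete list of conjectures. The operator computes the equilibrium and finds that it is unique. Will the deployed defender approach it, and how soon? Our results imply that no procedure answers these questions for all systems.

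**Contributions.** For the finite problems defined in §III:

1. We prove that convergence is undecidable, even with two actions, 18 alert types, and a unique equilibrium (Thm. 1).
2. We show that the obstruction survives small changes of the true environment and, in an approximate form, of the conjectures and costs (Thms. 1–2).
3. We rule out complete systems of certificates and computable finite-sample bounds (Thm. 3, Cor. 1).

## II. Use Case: Alert Triage

Alerts of several types arrive at random. For each alert the defender either responds (*stop*) or does not (*continue*). It then receives feedback, such as a log record, and incurs a cost. The response affects the feedback. In the instances we construct, the defender's conjectures overlook this effect.

## III. Model of the Use Case

**Notation.** $\|\cdot\|$ is the maximum norm, $\mathbf e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector.

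### A. Instances

An *instance* consists of a number $d$ of alert types, a finite feedback set $\mathcal Y$, a true law $P(y\mid i,a)$, finitely many conjectures $Q_\theta(y\mid i,a)$, $\theta\in\Theta$, and a cost $c(i,a,y)$. All probabilities are positive. All data are rational, except when we consider perturbations.

At time $t$, a type $I_t$ is drawn uniformly from $\{1,\dots,d\}$, independently of the past. The defender sees it and picks $A_t\in\{+1,-1\}$, meaning stop or continue. It then sees $Y_t\sim P(\cdot\mid I_t,A_t)$.

### B. Learning Rules

From a full-support prior $\rho_1$, the defender updates
$$\rho_{t+1}(\theta)\propto\rho_t(\theta)\,Q_\theta(Y_t\mid I_t,A_t).$$
Let $\Theta(i,a)$ be the set of conjectures under which $a$ minimizes the expected cost at type $i$.

**Definition 1.** A decision rule is *admissible* if, for some $\kappa<\infty$ and all $t\ge2$, $i$, $a$,
$$\mathbb P[A_t=a\mid\text{past},I_t=i]\le\kappa\,\rho_t(\Theta(i,a)).$$

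Acting on a conjecture sampled from $\rho_t$ is admissible. So are acting on the most probable conjecture and minimizing the posterior expected cost. In our instances $Q_\theta$ does not depend on the action, so the last rule is Bayes-optimal for every discount factor.

**Remark 1.** This model is a special case of the game framework of [1], with dynamics different from their $N$-server example. Take the observed state $(I_t,I_{t-1},A_{t-1},Y_{t-1})$, charge the cost one step late, and give the attacker one action. In our instances, rollout under conjecture $\theta$ then selects the action that minimizes the expected cost under $\theta$. This holds for any positive lookahead and discount factor, and any base strategy that depends only on $I_t$. COL is therefore the sampling rule above.

### C. Equilibria

A strategy is a vector $\pi\in[-1,1]^d$ of mean actions. The *empirical strategy* $\pi_t$ lists the average action taken at each type before time $t$ (0 for unseen types). The discrepancy of a conjecture is
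$$K(\theta,\pi)=\frac1d\sum_{i,a}\frac{1+a\pi(i)}2\,\mathrm{KL}\big(P(\cdot\mid i,a)\,\|\,Q_\theta(\cdot\mid i,a)\big).$$

**Definition 2** ([2]). $\pi$ is a *Berk-Nash equilibrium* if there is a distribution $\rho$ on $\arg\min_\theta K(\theta,\pi)$ such that every action used by $\pi$ minimizes the $\rho$-expected cost at its type.

## IV. Problem Statement

**Problem 1.** Given an instance, including its true law, predict the behavior of $\pi_t$. In particular:

- Can we decide whether $\pi_t$ converges?
- If it converges, can this always be certified?
- Can the time to converge be bounded in advance?

## V. Undecidability of Convergence

Throughout, $M$ is a two-counter machine started with both counters at zero. It accepts, rejects, or never halts. We use two classical facts [10], [11]. The non-halting machines are not recursively enumerable. Also, no algorithm that always terminates separates the accepting machines from the rejecting ones.

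**Theorem 1.** *There are a rational constant $\varepsilon_0>0$ and an algorithm that maps each $M$ to an instance $\mathcal I_M$ with $d=18$, true law $P_0$, and unique Berk-Nash equilibrium $\pi^\star=0$. For every full-support prior and admissible rule:*

*(A) If $M$ accepts, then $\|\pi_t-\pi^\star\|=O(\sqrt{\ln t/t})$ almost surely.*

*(B) If $M$ rejects or never halts, then almost surely $\pi_t$ does not converge and $\liminf_t\|\pi_t-\pi^\star\|\ge\varepsilon_0$.*

*(C) If $M$ halts, then $P_0$ has a neighborhood, independent of the prior and rule, in which every true law gives a unique equilibrium and the same conclusion, (A) or (B), relative to that equilibrium.*

The instances for halting machines thus do not depend on an exact tuning of the environment. An approximate version holds when all data are perturbed.

**Theorem 2.** *Let $M$ halt and let $\eta>0$. Every instance whose data $(P,(Q_\theta),c)$ are sufficiently close to those of $\mathcal I_M$ has all its equilibria within $\eta$ of $0$. For such an instance, any full-support prior, and any admissible rule:*

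*(A) If $M$ accepts, then $\limsup_t\|\pi_t\|\le\eta$ almost surely.*

*(B) If $M$ rejects, then $\liminf_t\|\pi_t\|\ge\varepsilon_0/2$ with positive probability.*

A second construction reverses the role of halting.

**Theorem 3.** *There is an algorithm that maps each $M$ to an instance $\mathcal I'_M$ with $d=18$ and a unique Berk-Nash equilibrium. For every full-support prior and admissible rule, $\pi_t$ converges to it almost surely if $M$ never halts, and fails to converge with positive probability if $M$ rejects.*

The proofs are in the appendices. Together, the theorems answer the three questions of Problem 1.

**Corollary 1.** *Consider COL with a uniform prior, on instances with $d=18$ and a unique equilibrium $\pi^\star$. Call an instance* convergent *if $\pi_t$ converges almost surely.*

*(A) No algorithm that always terminates separates the instances that are convergent for all nearby true laws from those that almost surely fail to converge for all nearby true laws.*

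*(B) Neither the convergent instances nor the remaining ones are recursively enumerable.*

*(C) There is no computable function $\bar t$ such that every convergent instance of description length $n$ satisfies $\mathbb P[\|\pi_t-\pi^\star\|\le\varepsilon_0/2]\ge\frac12$ for all $t\ge\bar t(n)$.*

*Proof.* By Thm. 1, an algorithm as in (A) would separate accepting from rejecting machines.

For (B), a machine that cannot reject never halts iff $\mathcal I_M$ is not convergent. A machine that cannot accept never halts iff $\mathcal I'_M$ is convergent.

For (C), the probability in the statement is a computable rational for each $\mathcal I_M$ and $t$. It tends to $0$ if $M$ does not accept. Given $\bar t$, a machine that cannot reject would therefore never halt iff this probability is below $\frac12$ for some $t\ge\bar t(n)$. Non-halting would then be recursively enumerable. ∎

By (B), every sound and mechanically checkable family of sufficient conditions misses some convergent instance.

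## VI. Discussion of the Results

The posterior in our instances is determined by a random walk $x_t\in\mathbb Z^{18}$, and each action pushes one coordinate. Two coordinates form a clock. The other sixteen form two registers, which apply a piecewise linear map once per half-turn of the clock. The walk spirals outward while this map simulates $M$, and inward once the simulation stops. The empirical strategy converges exactly when $x_t=o(t)$.

Noise causes two difficulties. First, it can put the registers in any configuration. We handle this with a recursive program that keeps starting clean simulations (Appendix A). Second, it perturbs every step. We arrange that errors are erased at a restart or are outpaced by the growth of the spiral (Appendix E).

The scope of the results is as follows.

- The instances are engineered. The sizes of $\Theta$ and $\mathcal Y$ grow with $M$, and all conjectures fit equally well at the equilibrium. We make no claim about the $N$-server example of [1].
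- The neighborhoods in Thms. 1–2 depend on the running time of $M$.
- There is no conflict with the consistency theorem of [1]. By (4) and (5) below, $\sum_\theta\rho_t(\theta)K(\theta,\pi_t)-\min_\theta K(\theta,\pi_t)\to0$ on every $\mathcal I_M$. The conjectures track their target, but the target may keep moving.

## VII. Related Work

### A. Learning with Misspecified Models

Esponda and Pouzo introduced the Berk-Nash equilibrium [2], and Nyarko showed that misspecified learning can cycle [3]. The closest work is that of Esponda, Pouzo, and Yamamoto [4], who describe action frequencies by a differential inclusion. Our inclusion is a homogeneous counterpart of theirs. Conditions for convergence and stability appear in [5]–[7]. Recent papers treat posterior sampling [8] and linear-quadratic network games [9]. To our knowledge, none of these works addresses decidability.

### B. Undecidability in Dynamical Systems

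Several of our ingredients come from this area. Nested restarts are Hooper's idea [12]. Blondel et al. used his theorem to prove that stability of saturated linear systems is undecidable [13]. The stack encoding follows Siegelmann and Sontag [14], and the clocked pair of registers follows Branicky [15]. Deducing stability from a fluid model is standard in queueing theory [16].

Undecidability is also known for stability of constrained random walks [17] and for reachability under replicator dynamics [18]. Those simulations are free of noise. Ours runs inside Bayes' rule, under full-support noise and from every full-support prior.

## VIII. Conclusion and Future Work

Convergence of misspecified Bayesian learning cannot in general be decided, certified, or timed, even when the environment is known and the equilibrium is unique. Guarantees for COL must therefore use the structure of the conjectures or change the learning rule. The smallest number of alert types for which undecidability holds remains open, as does the status of the $N$-server example.

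## Appendix A: A Stack Machine

A *stack machine* has six stacks, each an infinite word over a finite alphabet $\Sigma$. In one step it reads the six top symbols. It then either gives a verdict (accept or reject), or replaces each top symbol by a finite, possibly empty, word and permutes the stacks. The *height* of a stack is the net number of symbols added to it since the start.

**Lemma 1.** *From $M$ one can compute a stack machine and an initial configuration, with eventually constant stacks, such that:*

*(a) If $M$ halts, there is an $n^*$ such that the stack machine gives a verdict within $n^*$ steps from every configuration. From the initial configuration it gives the verdict of $M$.*

*(b) If $M$ never halts, the run from the initial configuration gives no verdict, and its heights at step $k$ are nonnegative and $o(k)$.*

*Proof.* Four stacks $U,V,X_1,X_2$ act as counters. The value of a stack is its number of leading 1's, or $\infty$ if these are followed by a special symbol $\infty$. An increment pushes a 1. A decrement pops the top symbol if it is a 1 and otherwise does nothing. Positivity can be read from the top symbol.

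The top of the fifth stack holds the program position and the simulated state of $M$. The sixth stack holds return labels, each consisting of a loop number and a saved state of $M$. An illegal position or label causes acceptance. The program is the following procedure RUN, where CALL means "swap $U,V$; RUN; swap $U,V$".

1. Push 0 on $V,X_1,X_2$, and put $M$ in its initial state.
2. While $U>0$: decrement $U$; simulate one step of $M$ on $X_1,X_2$, giving its verdict if it halts; CALL; increment $V$.
3. While $V>0$: decrement $V,X_1,X_2$; CALL; increment $U$.
4. Pop $V,X_1,X_2$ and return.

The *argument* of a call is the value of $U$ on entry to RUN. The initial configuration is at line 1, with the symbol $\infty$ on top of $U$ and 1's elsewhere.

Let $M$ halt at step $n\in\{1,2,\dots,\infty\}$. By induction, a call with argument $m<n$ returns with the stacks restored, in time bounded in terms of $m$. Indeed, its subcalls have arguments $0,\dots,m-1$ and then $m-1,\dots,0$. After loop 2 we have $X_1,X_2\le m$, so loop 3 clears them and restores $U$. If $n$ is finite, a call with argument at least $n$ gives the verdict of $M$ in time bounded in terms of $n$.

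For (a), start from any configuration. We may assume that all new calls have arguments below $n$. Call a frame *old* if it was present at the start. Within an old frame, successive arguments increase in loop 2 and decrease in loop 3. The frame therefore makes at most $2n$ calls and ends in bounded time.

Suppose an old frame returns with $U=m$. Its parent resumes with $V=m$. In either loop, the parent later makes a call with argument at least $m-1$, unless $m=0$ or a verdict comes first. If the parent returns, it follows that $m\le n$, and it returns with $U\ge m+1$. So at most $n+2$ old frames return, which proves (a).

For (b), the outermost call stays in loop 2 and never removes an initial symbol. A call with argument $m$ takes at least $2^m$ steps and adds $O((m+1)^2)$ to each height. The heights at step $k$ are thus $O(\ln^2k)$. ∎

## Appendix B: A Piecewise Linear Map

Number the symbols by $\iota:\Sigma\to\{1,\dots,|\Sigma|\}$. Put $\beta=2|\Sigma|+1$ and
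$$\phi_\sigma(z)=(2\iota(\sigma)-1+z)/\beta .$$
The intervals $\phi_\sigma([0,1])$ are disjoint. The *code* of a word $\sigma_1\sigma_2\cdots$ is $\lim_k\phi_{\sigma_1}\circ\cdots\circ\phi_{\sigma_k}(0)$. Codes lie in $[\frac1{\beta-1},1-\frac1{\beta-1}]$, which is in the interior of $J=[\frac1\beta,1-\frac1\beta]$.

We decode every $z\in[0,1]$ as follows. The point $\phi_\sigma(z')$, $z'\in[0,1]$, decodes to $\sigma$ followed by the decoding of $z'$. A point in none of the intervals decodes to $111\cdots$.

For each non-accepting tuple $\sigma\in\Sigma^6$, define an affine map $\alpha_\sigma:\prod_j\phi_{\sigma_j}([0,1])\to[0,1]^6$. For an ordinary step, it applies $\phi_{\sigma_j}^{-1}$ to coordinate $j$, then the maps of the replacement word, and then permutes coordinates. On decoded words this is one machine step. For a rejecting tuple, $\alpha_\sigma$ is constant and equal to the rational code $z_0$ of the initial configuration.

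Set $g_\sigma=1.01$ for rejecting tuples and $g_\sigma=g$ for the others. **We take $g=1.01$ for $\mathcal I_M$ and $g=1$ for $\mathcal I'_M$.**

Write $r=(w,z,e)\in\mathbb R\times\mathbb R^6\times\mathbb R$. Here $w$ is a scale and $e$ is an error flag. For non-accepting $\sigma$, define cones of pairs $(R,r)$ with $R\ge0$:
$$\mathcal C_\sigma=\Big\{8w\le R\le24w,\ z\in w\textstyle\prod_j\phi_{\sigma_j}([0,1]),\ |e|\le w/2\Big\},$$
$$\mathcal C^\circ_\sigma=\Big\{9w\le R\le22w,\ z\in w\textstyle\prod_j\phi_{\sigma_j}(J),\ |e|\le w/4\Big\}.$$
Let $\mathcal C$ and $\mathcal C^\circ$ be their unions. On $\mathcal C$ we have $\|r\|=w$.

**Lemma 2.** *One can compute a continuous, positively homogeneous, rational piecewise linear map $\Phi:[0,\infty)\times\mathbb R^8\to\mathbb R^8$ such that:*

*(a) On $\mathcal C_\sigma$, its first seven components are $g_\sigma\,(w,\,w\,\alpha_\sigma(z/w))$. On $\mathcal C^\circ$, its last component is $0$.*

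*(b) $\|\Phi(R,r)\|\le R/5$, and $\Phi(R,r)=0$ if $\|r\|\le R/100$.*

*(c) If $(R,r)\notin\mathcal C$, then $\Phi(R',\Phi(R,r))=0$ for all $R'\ge0$.*

*Proof.* Define $\psi$ by the linear formula in (a) on each $\mathcal C_\sigma$. Put $\psi=0$ on
$$\mathcal Z=\{e\ge\|(w,z)\|\}\cup\{\|r\|\le R/100\}.$$
The closed cones $\mathcal Z$ and $\mathcal C_\sigma$ meet pairwise only at the origin, so $\psi$ is Lipschitz on their union. Extend each component by McShane's formula
$$\psi_j(\zeta)=\min_{\zeta'\in\mathcal C\cup\mathcal Z}\big[\psi_j(\zeta')+L\|\zeta-\zeta'\|\big],$$
with $L$ larger than the Lipschitz constant. Then clip each component to $[-R/5,R/5]$, which changes nothing on $\mathcal C\cup\mathcal Z$.

Every nonzero point of $\mathcal C^\circ$ is interior to $\mathcal C$. By compactness there is a $\Lambda$ with $\Lambda\operatorname{dist}((R,r),\mathcal C^\circ)\ge R$ outside $\mathcal C$. Set
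$$\Phi=\big(\psi,\ \min\{\|\psi\|,\ \Lambda\operatorname{dist}(\cdot,\mathcal C^\circ)\}\big).$$
Properties (a) and (b) are immediate. Outside $\mathcal C$ the last component equals $\|\psi\|$, so the output lies in $\mathcal Z$ for every $R'$. This gives (c).

For given integers $L$ and $\Lambda$, the required conditions are sentences of linear real arithmetic, so suitable values can be found by search. Fourier–Motzkin elimination then yields the linear pieces of $\Phi$. ∎

We will implement the recursion
$$R_{k+1}=0.99R_k+0.2\|r_k\|,\qquad r_{k+1}=\Phi(R_{k+1},r_k).\tag{1}$$
Call step $k$ *valid* if $(R_{k+1},r_k)\in\mathcal C$. Consecutive valid steps follow a run of the stack machine on the decoding of $z_k/w_k$. The run restarts from the initial configuration after each rejection. An accepting configuration is not valid. After an invalid step $k$, we have $r_j=0$ for all $j\ge k+2$.

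## Appendix C: A Differential Inclusion

Write $x=(u,v,b^+,b^-)\in\mathbb R^{1+1+8+8}$, and put $R=|u|+|v|$ and $\mu=\max\{\|b^+\|,\|b^-\|\}$. For $u\ne0$ let
$$\chi=\operatorname{sgn}u,\quad p=|u|,\quad q=\chi v,\quad r=b^\chi-p\mathbf 1,$$
$$h=q+0.005(p-q)-0.1\min\{\|r\|,R/4\}.$$
We say that register $b^\chi$ is *held* and $b^{-\chi}$ is *written*. Define a vector field $f$ with values in $\{\pm1\}^{18}$ by
$$\begin{gathered}\dot q=1,\qquad\dot p=-\operatorname{sgn}h,\qquad\dot b^{-\chi}_j=\operatorname{sgn}\big(\Phi_j(R,r)-b_j^{-\chi}\big),\\ \dot b^\chi_j=\begin{cases}-\operatorname{sgn}h,&|b_j^\chi|<1.3R,\\-\operatorname{sgn}b^\chi_j,&|b_j^\chi|>1.3R.\end{cases}\end{gathered}\tag{2}$$

One can compute finitely many rational hyperplanes through $0$, including the coordinate hyperplanes, such that $f$ is defined and constant on each open cell of their arrangement. Let $F_\Delta(x)$ be the smallest box containing the values of $f$ on all cells at distance at most $\Delta$ from $x$, and let $F=F_0$.

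A *$\Delta$-solution* is a Lipschitz path with $\dot\xi\in F_\Delta(\xi)$ almost everywhere. A *solution* is a $0$-solution. If $\xi(s)$ is a solution, so is $\xi(ns)/n$ for $n>0$.

A *crossing* is a point with $u=0$ and $v\neq0$. The motion between consecutive crossings is a *half-turn*. A crossing is *regular* if the register about to be held, denoted $r$, has norm at most $R/5$, and the other has norm at most $1.33R$.

**Lemma 3.**

*(a) Within time $10\|\xi(0)\|$, every solution reaches $0$ or a regular crossing with $R\le3\|\xi(0)\|$. If initially $\mu\le1.3R$ and $R>0$, it reaches such a crossing, and $R\ge0.98R(0)$ until then.*

*(b) After a regular crossing $(R_k,r_k)$, the next crossing comes at time $R_k+R_{k+1}$. It is regular, it satisfies (1), and its other register equals $r_k$. In between, $0.99R_k\le R\le1.07R_k$ and $\|\xi\|\le2R_k$. The coordinate $u$ changes sign at every crossing.*

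*(c) There is a constant $C$, depending on $\Phi$, with the following property. Let $x$ be a crossing with $\mu\le R/5$, let $x'$ be its successor in (b), and let $\Delta\le R/C$. Every $\Delta$-solution starting within $2\Delta$ of $x$ reaches, by time $3R$, a crossing within $C\Delta$ of $x'$. Until then its norm is at least $0.4R$.*

*Proof.* We analyze the clock, the written register, and the held register in turn.

*Clock.* We have $-0.03R\le h-q\le0.005R$. Near a crossing, $\dot u=-\operatorname{sgn}v$ on both sides, so crossings are transversal. While $u\ne0$, all coordinates have speed at most 1, so
$$\dot h\ge1-0.01-0.2=0.79.$$
Hence $h$ and $q$ each vanish at most once per half-turn.

The radius $R$ changes only while $h$ and $q$ have opposite signs. It either rises at rate 2 while $0<q<0.03R$, or falls at rate 2 while $-0.005R<q<0$. On any part of a half-turn, $R$ is therefore monotone and changes by a factor in $[0.99,1.07]$. Once $h,q>0$, the value $p$ falls to $0$. So from any point with $R>0$, a crossing comes within time $2.07R$. A full half-turn lasts $R_k+R_{k+1}\ge1.99R_k$, and $R=R_{k+1}$ from elapsed time $1.04R_k$ on.

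*Writing.* Suppose the written register starts with norm at most $1.33R_k$. Its target stays within $0.214R_k$ of $0$. From elapsed time $1.12R_k$ on, so does the register. At least $0.87R_k$ time then remains. The register thus ends with norm at most $R_{k+1}/5$. If $r$ is constant, it ends at exactly $\Phi(R_{k+1},r)$.

*Holding.* Suppose $\|r_k\|\le R_k/5$. While $r=r_k$, we have $|b_j^\chi|\le p+R_k/5\le1.21R$, which is below the threshold in (2). Thus $\dot b^\chi_j=\dot p$ almost everywhere, and $r$ stays constant. Before $h$ vanishes we have $p-q=R_k$, so it vanishes at $q^*=0.1\|r_k\|-0.005R_k$. Then $R_{k+1}=R_k+2q^*$, which proves (b).

For (a), $\mu$ decreases at unit rate while $\mu>1.3R$. The first time $s_0$ with $\mu\le1.3R$ therefore satisfies $s_0\le\|\xi(0)\|$ and $R(s_0)\le2\|\xi(0)\|$. If $R(s_0)=0$, then $\xi(s_0)=0$. Otherwise $\mu(s)\le1.3\max_{[s_0,s]}R$ for later $s$, so $\mu\le1.33R$ at the next two crossings. By the writing step, the second is regular. The clock estimates give the stated bounds.

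For (c), the identity $\dot u=-\operatorname{sgn}v$ near a crossing also holds for $\Delta$-solutions. So $p>\Delta$ after time $O(\Delta)$. While $p>\Delta$, we have $\dot q=1$ and $\dot h\ge0.79$. Hence the path is within $\Delta$ of $\{h=0\}$ only for time $O(\Delta)$.

At all other such times $\dot b_j^\chi=\dot p=-\operatorname{sgn}h$, since the margin between $1.21R$ and $1.3R$ exceeds the errors. Thus $r$ moves by $O(\Delta)$. Consequently, the switching time, the clock, and the target $\Phi(R,r)$ are within $O(\Delta)$ of their exact values.

Each written coordinate moves toward its exact target at unit speed whenever it is more than $O(\Delta)$ away. The writing step has slack, so the coordinate ends within $O(\Delta)$ of that target. Finally, once $p$ has fallen to $\Delta$, it reaches $0$ in time $\Delta$. ∎

## Appendix D: The Learning Instance

Let $d=18$, and let $n_1,\dots,n_N$ be integer normals of the hyperplanes. To the cell with sign vector $(s_l)$ assign $\theta=\sum_ls_ln_l$. Let $\Theta$ be the set of these vectors, and write $f(\theta)$ for the value of $f$ on the cell. Then
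$$\max_{\theta'}\langle\theta',x\rangle-\langle\theta,x\rangle=2\sum_l\big(-s_l\langle n_l,x\rangle\big)^+\ \ge\ c_1\operatorname{dist}(x,\text{cell of }\theta)\tag{3}$$
for some $c_1>0$. The inequality is Hoffman's bound [19]: the distance to a nonempty polyhedron is at most a constant times the total violation of its inequalities. In particular, $\theta$ maximizes $\langle\cdot,x\rangle$ iff its closed cell contains $x$.

Choose an integer point $y_\theta$ in each open cell, with $y_{-\theta}=-y_\theta$. Scale these points so that $\langle\theta-\theta',y_\theta\rangle\ge\log_2(4|\Theta|)$ for $\theta'\ne\theta$. Define
$$\mathcal Y=\{\pm\mathbf e_i\}\cup\{y_\theta\},\qquad P_0(y\mid i,a)=\frac1{2|\mathcal Y|}+\frac12\mathbb 1\{y=a\mathbf e_i\}.$$
The mean feedback given $(i,a)$ is $a\mathbf e_i/2$.

**Lemma 4.** *One can compute rationals $\omega(y)>0$ and a rational cost $c$ such that each $Q_\theta(y)=\omega(y)2^{\langle\theta,y\rangle}$ is a probability distribution, with expected cost $-af_i(\theta)$ at $(i,a)$.*

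*Proof.* Choose $\omega(\pm\mathbf e_i)$ so small that these outcomes have total mass at most $\frac14$ under each $\theta$. Write $\omega(y_\theta)=\nu_\theta2^{-\langle\theta,y_\theta\rangle}$. Normalization reads $(I+E)\nu=\ell$, where $\ell\in[\frac34,1]^\Theta$ and $E\ge0$ has row sums at most $\frac14$. The solution is rational and satisfies $\|\nu\|\le\frac43$. Hence $\nu_\theta\ge\frac34-\frac13>0$.

The matrix $(Q_\theta(y_{\theta'}))=(I+E)\operatorname{diag}(\nu)$ is invertible. We can therefore solve for the cost. ∎

This completes the construction of $\mathcal I_M$ and $\mathcal I'_M$. With $x_t=\sum_{j<t}Y_j$, the posterior is
$$\rho_t(\theta)\propto\rho_1(\theta)2^{\langle\theta,x_t\rangle}.\tag{4}$$
Let $m_P(\pi)$ be the mean feedback under strategy $\pi$ and true law $P$. This map is affine, and $m_{P_0}(\pi)=\pi/(2d)$. For $P$ near $P_0$ it is invertible, its linear part has norm at most $1/d$, and its zero $\pi^\star_P$ is near $0$. We have
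$$K(\theta,\pi)=\mathrm{const}(\pi)-\langle\theta,m_P(\pi)\rangle\ln2,\qquad\frac{x_t}t=m_P(\pi_t)+O\Big(\sqrt{\tfrac{\ln t}t}\Big)\ \text{a.s.}\tag{5}$$
The second identity follows from Azuma's inequality, applied to the type counts and to the feedback.

**Lemma 5.** *For $P$ near $P_0$, the strategy $\pi^\star_P$ is the unique Berk-Nash equilibrium. Under an admissible rule it is almost surely the only possible limit of $\pi_t$.*

*Proof.* We first show that $\pi\in F(m_P(\pi))$ implies $m_P(\pi)=0$ for $P$ near $P_0$. Otherwise, take counterexamples with $P\to P_0$, and pass to limits of $\pi$ and of $m_P(\pi)/\|m_P(\pi)\|$. Since $F$ has a closed graph, we obtain a unit vector $x$ and $\lambda\ge0$ with $\lambda x\in F(x)$. Then $(1+\lambda s)x$ is a solution that never reaches $0$ and on which $u$ never changes sign. This contradicts Lemma 3.

By (3) and (5), the best fits to $\pi$ are the conjectures whose closed cells contain $m_P(\pi)$. If they all recommend the same action at a type, an equilibrium must play it. So every equilibrium satisfies $\pi\in F(m_P(\pi))$ and equals $\pi_P^\star$.

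Conversely, all conjectures are best fits at $\pi^\star_P$. By (2), $f(-x)=-f(x)$ when every register coordinate exceeds $2R$ in absolute value. An equal mixture of two such conjectures makes both actions optimal at every type. So $\pi^\star_P$ is an equilibrium.

Finally, suppose $\pi_t\to\pi$. By (3)–(5), conjectures whose closed cells miss $m_P(\pi)$ have exponentially decaying mass. Admissibility and the conditional Borel–Cantelli lemma give $\pi\in F(m_P(\pi))$. ∎

**Lemma 6.** *Fix $T\ge1$, $\delta>0$, a prior, an admissible rule, and a law $P$ within $\varepsilon$ of $P_0$. Let $\tau$ be a finite stopping time, and suppose $n=\|x_\tau\|$ exceeds a sufficiently large constant. With conditional probability at least $1-e^{-n^{1/4}}$:*

*(a) There is a $\Delta$-solution $\xi$ with $\xi(0)=x_\tau$ and $\|x_{\tau+\lfloor2ds\rfloor}-\xi(s)\|\le\Delta$ for $s\le Tn$. Here $\Delta=C(n^{2/3}+\varepsilon Tn)$, and $C$ depends only on the unperturbed instance.*

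*(b) If $\varepsilon$ is small in terms of $T$, $\delta$, and the instance, then $s\mapsto x_{\tau+\lfloor2dns\rfloor}/n$ stays within $\delta$ of a solution with $\|\xi(0)\|=1$ on $[0,T]$.*

*Proof.* Let $a_t\in[-1,1]^d$ list the mean action at each type, given the past. The conditional mean of $Y_t$ is $a_t/(2d)+O(\varepsilon)$.

By (3) and (4), cells farther than $n^{2/3}$ from $x_t$ carry posterior mass $O(2^{-c_1n^{2/3}})$. By admissibility, $a_t$ is within the same order of a point $\tilde a_t\in F_{n^{2/3}}(x_t)$. Let $\xi$ move with velocities $\tilde a_\tau,\tilde a_{\tau+1},\dots$, each for time $1/(2d)$.

By the maximal Azuma inequality, the martingale part of $x$ stays below $n^{2/3}$ for $2dTn$ steps, with the stated probability. On this event the two paths differ by at most $2n^{2/3}+O(\varepsilon Tn)$. This proves (a).

For (b), rescale by $n$. As $\Delta\to0$, any sequence of $\Delta$-solutions on $[0,T]$ with unit initial norm has a uniformly convergent subsequence. Its limit is a solution, because $F(x)$ is closed and convex and contains $F_\Delta(x')$ for small $\Delta$ and $x'$ near $x$. Thus (a) implies (b). ∎

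## Appendix E: Proof of Theorem 1

The next lemma shows that the walk can escape at linear speed.

**Lemma 7.** *Suppose that $M$ rejects and $P$ is near $P_0$, or that $M$ never halts, $g=1.01$, and $P=P_0$. There is a point $x^\circ\in\mathbb Z^d$ such that, from any visit to it, $\liminf_t\|x_t\|/t>0$ with conditional probability at least $\frac12$. If $g=1.01$, this lower limit is at least an absolute constant.*

*Proof.* Let $x^\circ$ be a crossing with $r_0=w_0(1,z_0,0)$, $R_0=10w_0$, and other register $0$. Here $w_0$ is a large integer that clears denominators.

Apply Lemma 6(a) with $T=3$ and Lemma 3(c) repeatedly, with $\Delta_k=C(R_k^{2/3}+3\varepsilon R_k)$. End stage $k$ at the first time when $|u|\le\Delta_k$ and the walk is within the distance $O(\Delta_k)$ of the exact successor that the two lemmas guarantee. Setting $u=0$ there defines the next crossing. The walk is within $\Delta_k\le2\Delta_{k+1}$ of it, as Lemma 3(c) requires.

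As long as the events of Lemma 6 hold, these crossings obey (1) up to errors $\delta_kR_k$, where $\delta_k=O(R_k^{-1/3}+\varepsilon)$.

Put $\widehat R_k=0.99R_k+0.2\|r_k\|$. We show by induction that $(\widehat R_k,r_k)\in\mathcal C^\circ_\sigma$, where $\sigma$ is the tuple read at step $k$ of the noise-free run. If this holds before step $k$, then $e_k/w_k=O(\delta_{k-1})$, and for $j<k$,
$$w_{j+1}=(g_j+O(\delta_j))\,w_j,\qquad\frac{\widehat R_{j+1}}{w_{j+1}}=\frac{0.99}{g_j}\,\frac{\widehat R_j}{w_j}+0.2+O(\delta_j).$$
Here $g_j\in\{1,1.01\}$ is the factor at step $j$. The ratio starts at $10.1$, and both noise-free maps send $[10,21]$ into its interior. So the ratio stays in $[10,21]$. This also keeps both registers below $R/5$.

It remains to control $z_k/w_k$. An ordinary step that changes the height of a stack by $H$ multiplies the error in its code by $\beta^{-H}$. A rejection erases all earlier errors.

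- If $M$ rejects, rejections occur periodically. The error is then $O(\max_j\delta_j)$, with a constant depending on the period.
- If $M$ never halts, then $\varepsilon=0$ and $w_j\ge1.005^jw_0$. By Lemma 1(b), the error is at most
$$O(w_0^{-1/3})\sum_j\beta^{o(j)}\,1.005^{-j/3}=O(w_0^{-1/3}).$$

Codes lie a fixed distance inside the intervals $\phi_\sigma(J)$. The induction therefore closes for large $w_0$ and small $\varepsilon$.

The scale $w_k$ grows by a factor of at least $1.005$ per period, and per step if $g=1.01$. The failure probabilities thus sum to at most $\frac12$ for large $w_0$. Stage $k$ lasts at most $6dR_k$ steps, during which $\|x_t\|\ge R_k/3$. Summing the geometric series of stage lengths proves both claims. ∎

The following lemma rules out slow wandering.

**Lemma 8.** *Let $g=1.01$ and let $P$ be near $P_0$. There are an absolute constant $c_0>0$ and a number $n_0$ with the following property. From any time, with conditional probability at least $\frac12$, either the walk visits $\{\|x\|<n_0\}$ or $\liminf_t\|x_t\|/t\ge c_0$.*

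*Proof.* Follow an exact solution for 500 half-turns from a regular crossing with $R_1\in[\frac16,3]$. There are two cases.

*Growth.* If all steps are valid, then $R_{501}\ge8\cdot1.01^{499}w_1\ge1.01^{499}R_2/3\ge4$. At that crossing, $\mu\le R/4$.

*Decay.* Otherwise both registers soon vanish, and $R$ shrinks by the factor $0.99$ per half-turn. The solution reaches a crossing with $\mu=0$ and $R\le\frac14$.

In both cases the number of half-turns is bounded by an absolute constant. Lemma 3 therefore gives absolute constants $T,c>0$ such that every solution with $\|\xi(0)\|=1$ behaves as follows by time $T$.

1. It reaches norm at most $\frac14$, or it completes growth.
2. If initially $\mu\le R$, it completes growth or decay, with norm at least $c$ throughout.
3. If initially $\max\{|u|,\mu\}\le2\eta|v|$, it completes decay. Here $\eta>0$ is a small constant depending on $\Phi$.

For item 3, Lemma 3(c) gives a regular crossing with $\|r\|\le R/200$. By Lemma 2(b), no later step is valid.

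Let $\mathcal K=\{\mu\le R/2\}$ and $\mathcal D=\{\max\{|u|,\mu\}\le\eta|v|\}$. Apply Lemma 6(b) with $\delta$ much smaller than $c\eta$. From norm $n\ge n_0$, except with probability $e^{-n^{1/4}}$, the walk does the following within $2dTn$ steps.

1. From any point, it reaches norm at most $n/2$, or reaches $\mathcal K$ with norm at least $2n$.
2. From $\mathcal K$, it reaches $\mathcal D$ with norm at most $n/2$, or reaches $\mathcal K$ with norm at least $2n$ while keeping norm at least $cn/2$.
3. From $\mathcal D$, it reaches $\mathcal D$ with norm at most $n/2$.

Iterate at the first such times, and stop if the norm falls below $n_0$. The stages form at most three runs: halvings, then doublings, then halvings. The total failure probability is at most $3\sum_{j\ge0}e^{-(2^jn_0)^{1/4}}$, which is at most $\frac12$ for large $n_0$.

If the iteration neither fails nor stops, the run of doublings is infinite. In that case $\liminf_t\|x_t\|/t\ge c/(8dT)$. ∎

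We now prove the theorem. Uniqueness of the equilibrium is Lemma 5. When $M$ halts, the arguments below apply to all $P$ near $P_0$, which gives part (C).

### A. Proof of Theorem 1.A

By Lemma 1(a), any sequence of valid steps reaches a verdict within $n^*$ steps. A rejection restarts the initial run, which accepts. So at most $2n^*+2$ consecutive steps are valid. Afterwards the registers vanish and $R_k$ decays geometrically.

By Lemma 3, there is a $T$ such that every solution reaches $0$ by time $T\|\xi(0)\|$. It stays there. Otherwise, applying this bound just after a departure from $0$ would force a return arbitrarily soon.

Apply Lemma 6(b) with $\delta=\frac12$ and the Borel–Cantelli lemma. Almost surely, for all large $t$,
$$\|x_t\|\ge(2\ln t)^4\ \Longrightarrow\ \big\|x_{t+\lfloor2dT\|x_t\|\rfloor}\big\|\le\|x_t\|/2.$$
Since increments are bounded, iterating gives $\|x_t\|=O(\ln^4t)$. The claim follows from (5). ∎

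### B. Proof of Theorem 1.B

Decrease $c_0$ so that it is also at most the absolute constant of Lemma 7. Let $\mathcal E=\{\liminf_t\|x_t\|/t\ge c_0\}$.

Each increment $\pm\mathbf e_i$ always has probability bounded below. Hence the walk reaches $x^\circ$ from $\{\|x\|<n_0\}$ with probability bounded below. By Lemmas 7 and 8, the conditional probability of $\mathcal E$ given the past is at least a fixed positive number at all times. Lévy's zero-one law gives $\mathbb P[\mathcal E]=1$.

By (5), $\liminf_t\|\pi_t-\pi_P^\star\|\ge dc_0$. Take any positive rational $\varepsilon_0\le dc_0$. By Lemma 5, $\pi_t$ does not converge. ∎

## Appendix F: Proofs of Theorems 2 and 3

### A. Proof of Theorem 3

Here $g=1$. If $M$ rejects, the walk visits $x^\circ$ with positive probability. Lemmas 5 and 7 and (5) then give non-convergence with positive probability.

Suppose $M$ never halts. A sequence of valid steps contains at most one rejection, since a rejection starts the initial run. So $w_k$ grows by a factor of at most $1.01$ in total. After an invalid step the registers vanish. By (1) and Lemma 3, there is a $C$ such that every solution satisfies
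$$\|\xi(s)\|\le C\|\xi(0)\|\quad\text{for all }s\ge0.\tag{6}$$
This bound is first obtained up to the first visit to $0$, and it then excludes any departure from $0$.

Fix $\eta'\in(0,1)$. Apply Lemma 6(b) with $\delta=1$ and $T=(C+1)/\eta'$. By Borel–Cantelli, the following holds almost surely for all large $t$ with $\|x_t\|\ge\eta't$. The norm stays at most $(C+1)\|x_t\|$ until time $t'=t+\lfloor2dT\|x_t\|\rfloor$, and hence $\|x_{t'}\|<\eta't'$.

Thus $\|x_t\|/t$ falls below $\eta'$ infinitely often. Each later excursion above $\eta'$ starts at $\eta'+O(1/t)$. Therefore
$$\limsup_t\|x_t\|/t\le(C+1)\eta'.\tag{7}$$
As $\eta'$ is arbitrary, (5) gives $\pi_t\to0$. ∎

### B. Proof of Theorem 2

The conditions in Def. 2 are closed in the data and in $(\pi,\rho)$. By compactness and uniqueness, the equilibria of nearby instances are near $0$. Optimal actions under each conjecture are strict, so small perturbations preserve them.

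Perturbing the conjectures by $\varepsilon$ adds $O(\varepsilon t)$ to the exponents in (4). By (3), the proof of Lemma 6 goes through with $\Delta$ increased by $O(\varepsilon(\tau+Tn))$. For fixed $\eta'$ and $T$, this increase is $O(\varepsilon n)$ whenever $n\ge\eta'\tau$.

If $M$ accepts, then (6) holds by Appendix E-A. The derivation of (7) uses only times with $\|x_t\|\ge\eta't$, so (7) holds for small $\varepsilon$. Choosing $\eta'$ small and using the second identity in (5) proves (A).

If $M$ rejects, the walk reaches $x^\circ$ within $d\|x^\circ\|$ steps with positive probability. On that event, stage $k$ in the proof of Lemma 7 starts at time $O(R_k)$, with an absolute constant. The additional error is $O(\varepsilon R_k)$, which that proof allows. Hence $\liminf_t\|\pi_t-\pi_P^\star\|\ge\varepsilon_0$ with positive probability. Since $\pi_P^\star$ is near $0$, (B) follows. ∎
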